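# Stability Region and Max-Min Fairness of Single Cell WLANs with Unequal Poisson Arrivals and Large Geometric Backoff Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-saturated IEEE 802.11 cells are usually analyzed through approximations, such as the State Dependent Attempt Rate (SDAR) model of Panda and Kumar, which removes the backoff memory. We keep this memory and study $M$ queues with independent Poisson arrivals of arbitrary rates. The nodes are identical, have finitely many backoff stages, and discard no packets. For geometric or uniform backoff with arbitrary non-degenerate windows, we give a recursive stability test that is exact outside a null set of rates. *The main result concerns geometric backoff with non-increasing attempt probabilities. Once the windows are scaled by a large enough factor, which depends neither on $M$ nor on the rates, a saturated node obtains strictly more throughput than every stable node.* It follows that, outside a null set of rates, $M$ nested inequalities decide stability, and in overload the throughput of node $i$ converges almost surely to $\min(\lambda_i,\theta)$ for a deterministic level $\theta$. We do not evaluate the required factor. Two examples with non-standard parameters show that stability cannot in general be inferred from saturation throughputs.

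## 1. Introduction

In a single cell WLAN all nodes hear one another, and at most one transmission succeeds at a time. Under the Distributed Coordination Function (DCF), a node enlarges its backoff window after a collision and resets it after a success. Two basic questions arise. Which arrival rates can the cell carry? When it cannot carry them, which queues grow, and what does each node receive?

Bianchi [1] analyzed saturated nodes and interpreted their throughput as the largest stable load. For non-saturated nodes, Panda and Kumar [2] studied the SDAR model, in which $n$ non-empty nodes attempt with the probability computed for $n$ saturated nodes. They proved that this model is positive recurrent when the total arrival rate is below $\min_{n\le M}\Theta_{sat,n}$, the smallest aggregate saturation throughput. They treated performance at unequal rates by simulation, and noted that the approximation has no theoretical justification.

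We address the two questions without that approximation. The obstacle is a lack of monotonicity. A node that empties avoids collisions, and it returns with the smallest window. Meanwhile its silence lets other nodes reset their windows. Saturating a node therefore need not make the system worse, and it is not even clear that a node gains by always having a packet.

### 1.1 Literature Survey

For slotted ALOHA without backoff, the two-node stability region was found in [3] (see also [4]). Szpankowski [5] gave a recursive description for any number of nodes, and Borst, Jonckheere and Leskelä [6] extended it to coupled service rates. These results rely on monotonicity, as does the saturation rule of Baccelli and Foss [7]. Bordenave, McDonald and Proutière [8] obtained an asymptotically exact region for non-adaptive ALOHA and CSMA. On general conflict graphs, saturation throughputs are known not to determine stability [9].

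Saturated backoff has been studied by fixed point and mean field methods [1, 10, 11], and more recently in [12]. For queues with infinitely many backoff stages, stability and instability conditions appear in [13, 14]. In that setting Barletta and Borgonovo [15] report that loads below the saturation throughput are stable when the saturated chain is ergodic. For finitely many stages, Farhadi and Ashtiani [16] give a region that is exact for two nodes and approximate otherwise. We know of no published exact region for three or more nodes with unequal rates and finitely many stages.

Our stability test uses the induced chains of Malyshev and Menshikov (see [17]), with a compactness argument familiar from stochastic persistence [18]. Lemma B.2 is an interaction graph estimate in the spirit of [19]. Lemma D.1 looks backward in time, as in Loynes's construction [20].

### 1.2 Preview of Contributions

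- For geometric or uniform backoff with arbitrary non-degenerate windows, we give a recursive stability test that is exact outside a null set of rates (Theorem 3.1).
- For non-increasing geometric backoff with large windows, we prove that a saturated node is served strictly faster than every stable node (Theorem 4.1). One window threshold works for all $M$ and all rates. Nothing is assumed about the equilibria of the mean field dynamics.
- Under the same hypotheses, and apart from boundary cases, we reduce the test to $M$ inequalities and prove that the throughputs in overload are almost surely max-min fair (Theorem 4.2).
- We show that the condition of [2], read with exact saturation throughputs, can fail by a factor of order $M!$ for a two-stage backoff rule (Proposition 5.1). We also give a non-monotone rule under which two nodes with equal arrival rates receive unequal throughputs (Proposition 5.2).

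### 1.3 Outline of the Paper

Section 2 lists the assumptions. Section 3 gives the general test, Section 4 the main results, and Section 5 the examples. Section 6 concludes. All proofs are in the appendices.

## 2. Network Model and Assumptions

Time is divided into channel slots, as in [2].

- There are $M$ nodes with infinite buffers. Packets arrive at node $i$ in a Poisson process of rate $\lambda_i>0$, independently across nodes.
- A slot with no attempt, one attempt, or several attempts lasts $\sigma$, $\sigma+T_s$, or $\sigma+T_c$ seconds, respectively. Here $\sigma>0$ and $T_s,T_c\ge0$. We write $\bar\ell$ for the largest of these lengths.
- Each node has a stage in $\{0,\dots,m\}$. A lone attempt succeeds, removes a packet, and resets the stage to 0. A collision moves each participant from stage $k$ to $\min(k+1,m)$. Empty nodes are silent and have stage 0. No packet is discarded.
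- All nodes use the same backoff rule. Under *geometric backoff*, a non-empty node in stage $k$ attempts in each slot with probability $p_k>0$. Under *uniform backoff*, it waits for each attempt a number of slots drawn uniformly from $\{1,\dots,W_k\}$. The rule is *non-degenerate* if all $p_k<1$, or all $W_k\ge2$, respectively.

## 3. A Coupled Queue Model with Backoff Memory

### 3.1 Partially Saturated Systems

Let $Q_i(t)$ and $K_i(t)$ be the queue length and stage of node $i$ at the start of slot $t$. Let $\ell(t)$ be the length of that slot, and let $A_i(t)$ and $D_i(t)$ count the arrivals and departures in it. Then
$$Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t).$$
The queue lengths and stages, together with the counters in the uniform case, form a Markov chain $X(t)$.

For a set $S$ of nodes, let $\Sigma_S$ be this chain with $Q_i=\infty$ exactly for $i\in S$. The original system is $\Sigma_\emptyset$. We assume:

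**(R)** Each $\Sigma_S$ has a *reference state* that is accessible from all of its states.

Every non-degenerate rule satisfies (R); see Appendix A. Call $S$ *ergodic* if $\Sigma_S$ has a stationary law $\pi_S$, which is then unique. The system is *stable* if $\emptyset$ is ergodic.

If $S\ne\emptyset$ is ergodic, uniqueness and symmetry show that all its saturated nodes have the same throughput,
$$\theta_S:=\mathsf E_{\pi_S}D_i\,/\,\mathsf E_{\pi_S}\ell\qquad(i\in S).$$
For the other nodes, flow balance gives
$$\mathsf E_{\pi_S}D_j=\lambda_j\,\mathsf E_{\pi_S}\ell\qquad(j\notin S).\tag{1}$$

### 3.2 A Stability Test for Arbitrary Windows

**Theorem 3.1.** *Assume (R), and let $B$ be a set of nodes.*

*(i) If $\theta_S>\min_{i\in S\setminus B}\lambda_i$ for every ergodic $S\supsetneq B$, then $B$ is ergodic.*

*(ii) If $\theta_S<\min_{i\in S\setminus B}\lambda_i$ for some ergodic $S\supsetneq B$, then $\Sigma_B$ is transient.*

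*Proof:* See Appendix A. ∎

*Remarks 3.1.* The full set is ergodic because its chain is finite. Working down from it, the theorem classifies every set, provided that $\theta_S\ne\lambda_i$ whenever $S$ is ergodic and $i\in S$. Since $\Sigma_S$ does not involve $\lambda_i$ for $i\in S$, the excluded rate vectors form a Lebesgue null set. However, the test involves up to $2^M$ systems, and it allows a lightly loaded node to be the one that overflows.

## 4. Reduction to $M$ Nested Conditions

Fix $\sigma,T_s,T_c$ and numbers $1\ge q_0\ge\dots\ge q_m>0$. In this section backoff is geometric, with
$$p_k=q_k/W,\qquad W\in\{2,3,\dots\}.$$
Binary exponential backoff corresponds to $q_k=2^{-k}$.

**Theorem 4.1.** *There is a constant $W_0$, and for each $W$ a constant $\Lambda_0(W)>0$, both independent of $M$ and of the arrival rates, with the following property. Suppose that*
$$W\ge W_0\qquad\text{or}\qquad\textstyle\sum_i\lambda_i\le\Lambda_0(W).\tag{2}$$
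*Then $\theta_S>\lambda_j$ for every ergodic $S\ne\emptyset$ and every $j\notin S$.*

*Proof:* See Appendices B–D. ∎

*Remarks 4.1.* Near the boundary of stability, node $j$ is empty arbitrarily rarely. An approximation with a fixed error therefore cannot determine the sign of $\theta_S-\lambda_j$, so we bound all errors relative to the frequency of emptying. A single empty period can benefit a node. The main step shows that, over a long horizon containing empty periods, the service forgone outweighs this benefit.

Now order the nodes so that $\lambda_1\ge\dots\ge\lambda_M$. Put $[s]=\{1,\dots,s\}$ and $\theta_s=\theta_{[s]}$.

**Theorem 4.2.** *Assume (2). Test the inequalities*
$$\lambda_M<\theta_M,\quad\lambda_{M-1}<\theta_{M-1},\quad\dots,\quad\lambda_1<\theta_1$$
*in this order, and stop at the first failure. Each set $[s]$ reached in this way is ergodic, so each test is well defined.*

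*(a) If all the inequalities hold, the system is stable.*

*(b) Suppose that the first failure is $\lambda_s>\theta_s$. Then, almost surely from every initial state, the queues $1,\dots,s$ grow linearly and the system eventually evolves as the stable chain $\Sigma_{[s]}$. Moreover, for every node $i$,*
$$\lim_{T\to\infty}\frac{\sum_{t<T}D_i(t)}{\sum_{t<T}\ell(t)}=\min(\lambda_i,\theta_s).$$

*Proof:* See Appendix A. ∎

*Remarks 4.2.* Part (b) is max-min fairness: demands below a common level are met in full, and all other nodes receive that level. The level depends neither on the initial state nor on chance. As in [5], the $\theta_s$ are stationary throughputs of lower dimensional chains, and we give no closed form for them. A first failure with $\lambda_s=\theta_s$ is not treated.

By Theorem 4.1, only one test is needed for each distinct arrival rate. Thus an access point and any number of equally loaded stations require at most two tests. For equal rates, the two alternatives in (2) combine as follows.

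**Corollary 4.1.** *Let all arrival rates equal $\lambda$. For all but finitely many pairs $(W,M)$, the system is stable whenever $\lambda<\theta_M$ and transient whenever $\lambda>\theta_M$.*

*Proof:* See Appendix A. ∎

## 5. Two Counterexamples

Both examples use geometric backoff and slots of unit length. The first shows that, at unequal rates, partially saturated systems cannot in general be replaced by fully saturated ones. Let $\Theta_n$ be the exact aggregate throughput of a cell of $n$ saturated nodes.

**Proposition 5.1.** *Let $M\ge4$, $m=1$, $p_0=p\le1/2$ and $p_1=\epsilon$. Let $\lambda_1=3p/M!$ and $\lambda_2=\dots=\lambda_M=\epsilon^{2/3}$. For small $\epsilon$ the system is not stable, although*
$$\sum_i\lambda_i<\frac{7}{M!}\min_{n\le M}\Theta_n\qquad\text{and}\qquad\max_i\lambda_i<\frac{\Theta_M}{M}.$$

*Proof:* See Appendix E. ∎

This does not contradict [2], whose theorem concerns the SDAR chain and fixed point throughputs. The second example shows that Theorem 4.1 does not follow from symmetry alone.

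**Proposition 5.2.** *There are a non-monotone backoff rule for two nodes and a common arrival rate $\lambda$ such that $\{1\}$ is ergodic and*
$$\theta_{\{1\}}<\lambda<\theta_{\{1,2\}}.$$
*The system is therefore transient below its saturation throughput. With positive probability, node 2 receives $\lambda$ and node 1 receives strictly less.*

*Proof:* See Appendix F. ∎

## 6. Conclusion

For homogeneous nodes, symmetry can replace monotonicity in a recursive stability test. For non-increasing geometric backoff with large windows, and apart from boundary cases, the nodes saturate in the order of their arrival rates and share the channel in a max-min fair way.

We have not shown that the windows of the 802.11 standard satisfy $W\ge W_0$, and our proof would give a far larger threshold. Whether Theorem 4.1 holds for every non-increasing rule remains open. So do its extensions to uniform backoff and to retry limits.

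## Appendix A. Proofs of Theorem 3.1, Theorem 4.2 and Corollary 4.1

**Property (R).** Suppose that no packets arrive. If all $p_k<1$, the nodes can succeed one at a time until all finite queues are empty and all stages are 0.

If all $W_k\ge2$, a node can use gaps of 1 and 2 to keep its attempts on slots of a chosen parity. Put one node on the odd slots and the rest on the even slots; in this way each finite queue can be emptied in turn. The saturated nodes can then all attempt in the same $m+1$ consecutive slots and draw the counter 1. The resulting state does not depend on the initial state.

**Lemma A.1.** *Let $B$ and $J$ be disjoint. Suppose that $\theta_S>\min_{i\in S\cap J}\lambda_i$ for every ergodic $S\supseteq B$ that meets $J$. Then there is $r$ such that, from every state, $\Sigma_B$ returns to $\{Q_i\le r\text{ for all }i\in J\}$ in finite mean time.*

*Proof.* Let the queues outside $B$ range over the compact space $\mathbb N\cup\{\infty\}$. The law of one step depends on $Q_i$ only through $\min(Q_i,2)$, so the transition operator $P$ preserves continuous functions. For weights $w_i>0$, define the continuous function
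$$b(x)=\mathsf E_x\sum_{i\in J}w_i\big(A_i(0)-D_i(0)\big).$$
By (1),
$$\int b\,d\pi_S=\mathsf E_{\pi_S}\ell\cdot\sum_{i\in S\cap J}w_i(\lambda_i-\theta_S).$$
List $J$ in order of decreasing rate. By hypothesis the last term of each such sum is negative. There are finitely many sets $S$, so all these integrals are negative if the weights increase fast enough along the list.

The set $\partial=\{Q_i=\infty\text{ for some }i\in J\}$ is compact and invariant. Every invariant law on it is a mixture of the laws $\pi_S$ just considered. Put $b_T=\sum_{t<T}P^tb$. For some $T$ we have $b_T<-2$ on $\partial$. Otherwise, a weak limit of occupation measures started from points with $b_T\ge-2$ would be an invariant law on $\partial$ with $\int b\ge0$.

The set $\{b_T\ge-1\}$ is compact and misses $\partial$, so the queues in $J$ are bounded on it. Outside it, $\sum_{i\in J}w_iQ_i$ has $T$-step drift below $-1$. Foster's argument completes the proof. ∎

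**Proof of Theorem 3.1.** For (i), take $J$ to be the complement of $B$. The set in Lemma A.1 is then finite. By (R), the reference state is positive recurrent and is reached almost surely from every state.

For (ii), start $\Sigma_S$ in its reference state. By the ergodic theorem, $\sum_{u<t}(A_i(u)-D_i(u))\to\infty$ for each $i\in S\setminus B$. Hence there is $q$ such that, with positive probability, all these sums stay above $-q$.

From any state, $\Sigma_B$ can receive many packets at the nodes of $S\setminus B$ and then follow a path of $\Sigma_S$ to its reference state, with at least $q$ packets left in each of those queues. From there, with positive probability, it follows $\Sigma_S$ forever and those queues tend to infinity. ∎

**Proof of Theorem 4.2, given Theorem 4.1.** Suppose that the tests with indices above $s$ have been passed. Let $S$ be ergodic with $i=\max S>s$. If $S=[i]$, then $\theta_S>\lambda_i$ by the test. Otherwise some $j<i$ lies outside $S$, and Theorem 4.1 gives $\theta_S>\lambda_j\ge\lambda_i$. Theorem 3.1(i) now shows that $[s]$ is ergodic. The case $s=0$ is (a).

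For (b), the same inequalities allow Lemma A.1 with $B=\emptyset$ and $J=\{s+1,\dots,M\}$. So the queues in $J$ are simultaneously at most $r$ infinitely often.

At each such time, the following has probability bounded below. First, each of the nodes $1,\dots,s$ receives at least $q$ packets in the next slot, and the other nodes receive none. Second, the nodes $1,\dots,s$ never empty afterwards. Indeed, $\lambda_i>\theta_s$ for $i\le s$, and only finitely many states of $\Sigma_{[s]}$ can result from the first step, so one $q$ serves for all of them.

By Lévy's zero-one law, the nodes $1,\dots,s$ almost surely stop emptying. The ergodic theorem for $\Sigma_{[s]}$ gives them throughput $\theta_s$ and linear growth. It gives each $i>s$ throughput $\lambda_i$, which is below $\theta_s$ by Theorem 4.1. ∎

**Proof of Corollary 4.1.** Transience follows from Theorem 3.1(ii). If $\lambda<\theta_M$, then $M\lambda\le M(1-p_m)^{M-1}/\sigma$. So for each $W<W_0$, condition (2) holds once $M$ is large. Under (2), every later test is passed, because $\theta_s>\lambda_{s+1}=\lambda$. ∎

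## Appendix B. Two Estimates for a Pair of Nodes

In Appendices B–D we fix an ergodic set $S$ and relabel the nodes so that $1\in S$ and $2\notin S$. By (1), Theorem 4.1 amounts to
$$\mathsf E_{\pi_S}(D_1-D_2)>0.\tag{3}$$
Positive constants $c,C$ may change from line to line. They depend only on $(q_k),\sigma,T_s,T_c$. Equation (1) also gives
$$\Lambda:=\sum_{j\notin S}\lambda_j\le1/\sigma,\qquad\lambda_2\le1/(\sigma W).\tag{4}$$

All systems are built from the same independent variables. In slot $t$, node $i$ has a uniform variable $U_i(t)\in[0,1]$ and a Poisson process $\Pi_{i,t}$ of rate $\lambda_i$ on $[0,\bar\ell]$. If non-empty, it attempts when $U_i(t)\le p_{K_i(t)}$. It receives the points of $\Pi_{i,t}$ in $[0,\ell(t)]$. We say that it *rings* if $U_i(t)\le p_0$.

Write $Y=(K_1,K_2,e)$ for the state without $Q_2$, where $e$ is the state of nodes $3,\dots,M$. The *twin* is the system in which node 2 is also saturated; primes refer to it. Started together, the actual system and the twin agree until $Q_2$ first equals 0. The twin's attempts and slot lengths do not depend on $\Pi_2$.

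**Lemma B.1.** *Let $\zeta$ be the first time at which $K_1=K_2$ in the twin. Then $\mathsf P'_y(\zeta>t)\le Ce^{-ct/W}$ for all $y$.*

*Proof.* Call a slot *favourable* if exactly one of nodes 1 and 2 attempts, and either

- it has the lower stage and some node outside the pair attempts, or
- it has the higher stage and no other node attempts.

Condition on the past and on the other nodes' attempts in the slot. The slot is favourable with probability at least $p_m/2$, and the pair is silent with probability at least $(1-1/W)^2$. So with probability at least $c$, the next slot in which the pair attempts comes within $W$ slots and is favourable.

A favourable slot either lowers the larger stage, or preserves it and lowers the gap by one. Hence $(m+1)^2$ such slots in succession force a meeting. Iterating gives the bound. ∎

It follows that
$$h(y):=\mathsf E'_y\sum_{t<\zeta}\big(D_2(t)-D_1(t)\big)$$
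satisfies $|h|\le2p_0\mathsf E'_y\zeta\le C$. Exchanging $K_1$ and $K_2$ changes the sign of $h$. Moreover,
$$h(y)=\mathsf E'_y\big[D_2(0)-D_1(0)+h(Y(1))\big].\tag{5}$$
For $K_1\ne K_2$ this is the Markov property. For $K_1=K_2$ both sides vanish by symmetry.

The *environment* is the system with nodes 1 and 2 deleted. A slot is *blocked* if a node of the environment attempts in it. A *ghost* of node $i\in\{1,2\}$ uses $U_i$, $\Pi_i$, the usual stage rules and the environment's slot lengths. Its attempts fail exactly in blocked slots, and it affects no other node. A ghost may be saturated or may have a queue. Since the $p_k$ are non-increasing, ghosts are monotone:

**(M)** If two non-empty ghosts of one node have stages $k\le k'$, then a success of the second is also a success of the first, and their stages remain ordered after the slot.

**Lemma B.2.** *Start the actual system, or the twin, in any state, and start the environment and the ghosts in the corresponding states. Except with probability $CLe^{CL}/W$, nodes 1 and 2 have the same stages and departures as their ghosts during the first $2LW$ slots, and node 2 has the same arrivals as its ghost.*

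*Proof.* Initially mark nodes 1 and 2. Call a slot *disturbed* if a marked node rings. In a disturbed slot, mark every $j\notin S$ for which $\Pi_{j,t}$ has a point. If exactly one previously unmarked node attempts in that slot, mark it too.

By induction, unmarked nodes have the same state in the system and in the environment. Indeed, an undisturbed slot has the same attempts and the same length in both. In a disturbed slot, two or more unmarked nodes that attempt collide in both.

If $n$ nodes are marked, the mean number of new marks is at most $np_0(1+\Lambda\bar\ell)\le Cn/W$, by (4). So the mean number of marks stays below $2e^{CL}$.

A first disagreement with a ghost requires one of two events. Either node 1 or 2 rings together with another marked node, or $\Pi_{2,t}$ has a point in a disturbed slot. By (4), each has conditional probability at most $Cn/W^2$. Summing over the slots proves the lemma. ∎

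## Appendix C. Proof of Theorem 4.1 for Small Arrival Rates

We find a constant $\delta>0$ such that (2) implies (3) whenever $\lambda_2\sigma\le\delta/W$. We will take $\Lambda_0(W)\le\delta/(\sigma W)$, so this settles the second alternative in (2) completely.

### C.1 Bounds on $h$

Let $n=n(e)$ be the number of non-empty nodes among $3,\dots,M$. Let $z=z(e)$ be the probability that none of them attempts.

For $n/2$ slots, at least $n/2$ of these nodes remain non-empty. Lemma B.1 therefore gives
$$|h|\le2p_0\big[(1-p_m)^{n/2}\,\mathsf E'\zeta+\mathsf E'(\zeta-n/2)^+\big]\le Ce^{-cn/W}.\tag{6}$$

Next iterate (5) over $LW$ slots. By symmetry after $\zeta$, the remainder $\mathsf E'h(Y(LW))$ is at most $Ce^{-cL}$ in absolute value. By Lemma B.2 and the Cauchy–Schwarz inequality, the mean numbers of departures can be replaced by those of saturated ghosts, with an error that vanishes as $W\to\infty$ for fixed $L$. By (M), a ghost's mean number of departures is non-increasing in its initial stage.

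Hence there are numbers $\epsilon_W\to0$, independent of $M$ and the rates, and non-increasing functions $f_e$, such that
$$|h(k_1,k_2,e)-f_e(k_2)+f_e(k_1)|\le\epsilon(n):=\min\{\epsilon_W,Ce^{-cn/W}\}.\tag{7}$$
When the second term of the minimum is smaller, we take $f_e=0$ and use (6).

Put $\psi(n)=(1+n/W)\epsilon(n)$. Then $\psi\le C$, and $\sup_n\psi(n)\to0$ as $W\to\infty$. For fixed $W$, $\psi(n)\to0$ as $n\to\infty$.

Let $\mathsf E^\circ$ refer to the *silent system*, in which node 2 never attempts. With $\gamma=p_m/2$, define
$$v(y)=\mathsf E^\circ_y\sum_{t\ge0}(1-\gamma)^tD_1(t).$$

**Lemma C.1.** *There is a constant $C_1$ such that, whenever $K_2=0$ in $y$,*
$$-C_1\,\mathsf E^\circ_y\sum_{t\ge0}(1-\gamma)^t\psi(n(t))D_1(t)\le h(y)\le C_1v(y).$$

*Proof.* In the twin, let $\xi$ be the first slot in which node 1 or 2 attempts while at most one of the nodes $3,\dots,M$ attempts. Earlier attempts of the pair all collide. So $K_2(t)<K_1(t)$ on the event $G_t=\{t\le\xi,\ t<\zeta\}$, and
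$$h(y)=\sum_t\mathsf E'_y[\phi(Y(t));G_t],\qquad\phi(y):=\mathsf E'_y[D_2(0)-D_1(0)+h(Y(1));\ \xi=0].$$
We claim that, for $k_2<k_1$,
$$-C\psi(n)z/W\le\phi(k_1,k_2,e)\le Cz/W.\tag{8}$$
Note that $n$ does not decrease in a slot with $\xi=0$.

Suppose first that no node outside the pair attempts, which has probability $z$. A lone attempt by node 2 is at least as likely as a lone attempt by node 1, and the new state $e'$ has the same law in both cases. Put $d=1+f_{e'}(0)-f_{e'}(k_2)>0$. By (7), the two cases contribute at least $d-\epsilon(n)$ and $-d-\epsilon(n)$, respectively. If both nodes attempt, their stages stay weakly ordered and the contribution is at least $-\epsilon(n)$. So this part of $\phi$ lies between $-Cz\epsilon(n)/W$ and $Cz/W$.

Exactly one node outside the pair attempts with probability at most $2zn/W$. The pair then attempts with probability at most $2/W$, and its stages stay weakly ordered. By (6) and (7), the contribution lies in $[-\epsilon(n),Ce^{-cn/W}]$. This proves (8).

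On $G_t$, all nodes other than 2 are in the same state as in the silent system. Also, fewer than $m$ slots $u<t$ have $U_2(u)\le p_m$, since each such slot raises $K_2$. This last event is independent of the silent system, and its probability is at most $2^m(1-\gamma)^t$. Finally, in the silent system node 1 succeeds with conditional probability at least $q_mz/W$. Inserting (8) gives the lemma. ∎

### C.2 The Contribution of One Empty Period

By (5), the quantity $D_1(t)-D_2(t)+h(Y(t))-h(Y(t+1))$ has conditional mean zero when $Q_2(t)>0$. Its stationary mean is the left side of (3). Grouping the remaining slots into empty periods gives
$$\mathsf E_{\pi_S}(D_1-D_2)=\sum_y\beta(y)\big[u(y)+h(y)-\mathsf E^\circ_yh(Y(R))\big].\tag{9}$$
Here $\beta(y)$ is the stationary probability that an empty period starts in state $y$, the length of that period is $R$, and $u(y)=\mathsf E^\circ_y\sum_{t<R}D_1(t)>0$. The weights $\beta$ are not all zero. We show that every bracket is positive.

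Given the silent system, $R>t$ has probability $w_t=\exp(-\lambda_2\sum_{s<t}\ell(s))$. Put $a=\lambda_2\bar\ell\le C\delta/W$, and take $\delta$ so small that $a\le\gamma/4$. Then $w_t\ge(1-\gamma)^t$, so $u\ge v$.

For $t\ge r$ we have $w_{r-1}-w_r\le(e^a-1)e^{a(t-r)}w_t$. Hence
$$\mathsf E^\circ_yv(Y(R))=\mathsf E^\circ_y\sum_{r\ge1}(w_{r-1}-w_r)\sum_{t\ge r}(1-\gamma)^{t-r}D_1(t)\le\frac{Ca}{\gamma}u(y)\le C\delta\,u(y).$$
By Lemma C.1 we can fix $\delta$ so that $\mathsf E^\circ_yh(Y(R))\le u(y)/4$. It remains to show that $h(y)\ge-u(y)/2$.

If $W$ is large, then $\psi\le1/(4C_1)$ and Lemma C.1 suffices.

If $W$ is fixed, choose $n_0$ so that $\psi(n)\le1/(4C_1)$ for $n\ge n_0$. Let $t_0$ be the first time at which $n(t)<n_0$. Lemma C.1 gives
$$h(y)\ge-u(y)/4-C\,\mathsf E^\circ_y(1-\gamma)^{t_0}.$$
After $t_0$, the count $n$ cannot increase until a packet arrives at a node outside $S$. This takes at least $1/(\Lambda\bar\ell)$ slots on average. In each of these slots node 1 succeeds with probability at least $p_m2^{-n_0}$. Thus
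$$u(y)\ge\frac{p_m2^{-n_0}}{\Lambda\bar\ell}\,\mathsf E^\circ_y(1-\gamma)^{t_0}.$$
If $\Lambda\le\Lambda_0(W)$ and $\Lambda_0(W)$ is small enough, we obtain $h(y)\ge-u(y)/2$. ∎

## Appendix D. Proof of Theorem 4.1 for the Remaining Arrival Rates

Now let $\lambda_2\sigma>\delta/W$. In each slot the mean number of arrivals to node 2 lies in $[\delta/W,C/W]$. We choose a large integer $L$, and then $W_0$ large in terms of $L$. Neither choice depends on $M$ or the rates. Put
$$N=LW,\qquad g=(\log L)^3,\qquad\eta=L^{-1/4}.$$
The *net input* of a twin started at time 0 is
$$Z(t)=Q_2(0)+\sum_{u<t}\big(A_2'(u)-D_2'(u)\big).$$

### D.1 The Gain from Emptying Is Small

**Lemma D.1.** *Let $Q_2(0)=0$. With probability at least $1-L^{-4}$, we have $A_2=A_2'$ and $D_1=D_1'$ in the first $2N$ slots, and*
$$Q_2(t)\ge Z(t)-\min_{u\le t}Z(u)-g\qquad\text{for all }t\le2N.\tag{10}$$

*Proof.* Apply Lemma B.2 to the actual system and to the twin, which share one environment. For large $W$ it then suffices to prove (10) for the ghosts of node 2, with failure probability $O(L^{-5})$. Condition on the environment. The rings and arrivals of node 2 are then independent across slots. Divide time into *cells* of $W$ slots.

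*Step 1: coalescence.* With probability at least $c$, a cell contains exactly $m$ rings, all with $U_2\le p_m$. After such a cell all saturated ghosts have the same stage, because they are either reset together or all reach stage $m$.

So, for a suitable $b=C\log L$, the following holds except with probability $L^{-6}$. From any time in $[0,2N]$, saturated ghosts in any two stages coalesce before $b/2$ rings have occurred, and any $W$ consecutive slots contain at most $b/2$ rings and arrivals.

*Step 2: backward records.* Fix a cell boundary $t\le2N$. For $u\le t$, let $F(u)$ be the arrivals minus the departures, in slots $u,\dots,t-1$, of a saturated ghost started at time $u$ in stage 0. Put $F^*(u)=\max_{u\le v\le t}F(v)$, and call $u$ a *record* if $F(u)=F^*(u)$.

The first minimum of $Z$ on $[0,t]$ occurs at time 0 or just after a departure. The stage is then 0, so
$$Z(t)-\min_{u\le t}Z(u)\le F^*(0).\tag{11}$$
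On the event of Step 1, $F(u)\le F(v)+b$ for $u\le v\le\min(u+W,t)$. Therefore
$$F^*(u)\le F^*(v)+b\qquad\text{for such }u,v.\tag{12}$$

We also claim that
$$\text{if }u\text{ is a record and }Q_2(u)\ge1,\text{ then }Q_2(t)\ge F^*(u).\tag{13}$$
Suppose that the balance of arrivals minus departures of the ghost started at $u$ first becomes negative at time $v\le t$. Then it has just had a departure and is in stage 0, so $F(u)=F(v)-1$. This is impossible at a record, so the balance stays non-negative. By (M), the ghost with the queue has no more departures for as long as it is non-empty. It therefore never empties, and (13) follows.

*Step 3: finding a non-empty record.* Put $u_0=t$, and let $u_{i+1}$ be the latest record in $[0,u_i-W]$, as long as one exists. Let $u_I$ be the last of these times.

The event $\{u_i=u\}$ depends only on the slots from $u$ onward. Given those slots, and given $u_i\ge W$, the preceding $W$ slots contain an arrival and no ring with probability at least $c$. In that case $Q_2(u_i)\ge1$. These $W$ slots all lie at or after $u_{i+1}$, so the trials can be made successively, backward in time.

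Hence, except with probability $L^{-6}$, there are no $k=\lceil C\log L\rceil$ consecutive failed trials. Then $Q_2(t)\ge F^*(u_i)$ for some $i\ge I-k$, by (13) or trivially with $i=0$.

The function $F^*$ increases backward only at records. So (12) gives $F^*(u_{i+1})\le F^*(u_i)+2b$ and $F^*(0)\le F^*(u_I)+b$. Thus $Q_2(t)\ge F^*(0)-(2k+1)b$.

Now use (11) and take a union bound over the $2L$ cell boundaries. Passing to the other times costs at most $b$ more. Since $(2k+2)b\le g$ for large $L$, the lemma follows. ∎

### D.2 Arrivals Before Emptying Are Often Typical

Run $\Sigma_S$ in stationarity for all $t\in\mathbb Z$. Define the *blocks* $I_n=[nN,(n+1)N)$. Let $H_n$ be the event that $Q_2$ vanishes somewhere in $I_n$, and let $\rho=\mathsf P(H_0)>0$. We have no lower bound on $\rho$.

Start the twin at time 0. Let $\alpha$ be the number of its arrivals to node 2 in $I_0$, and put $\mu=\lambda_2\sum_{t\in I_0}\ell'(t)\ge\delta L$. Define the event $\mathcal L=\{\alpha<(1-\eta)\mu\}$.

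**Lemma D.2.** *As $L\to\infty$, $\mathsf P(H_1\cap\mathcal L^c)\ge(1/2-o(1))\rho$, uniformly in $M$, $W$ and the rates.*

*Proof.* The exponential martingale for Poisson arrivals gives the following bound, in either system and given the past. Over $k$ blocks, the number of arrivals falls below $1-x$ times its compensator with probability at most
$$\exp(-x^2\delta kL/2).\tag{14}$$
In particular, $\mathsf P(H_{-1}\cap\mathcal L)=o(\rho)$.

Put $\rho_2=\mathsf P(H_0\cap H_1)$. By stationarity,
$$\mathsf P(H_1\cap H_0\cap H_{-1}^c)\le\min(\rho_2,\rho-\rho_2)\le\rho/2.$$
So it suffices to prove that $\mathsf P(H_1\cap H_0^c\cap\mathcal L)=o(\rho)$.

For the actual system, let $\mu_j$ be the compensator of the arrivals to node 2 over $I_{1-j},\dots,I_0$. Let $r_j$ be the number of these arrivals divided by $\mu_j$. On $H_0^c\cap\mathcal L$ we have $r_1<1-\eta$.

Let $k\ge1$ be the least integer for which $H_{-k}$ occurs. By (14), summed over $k$, the event $r_k<1-\eta/2$ contributes $o(\rho)$.

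Otherwise, follow the scales $1,2,4,\dots$, ending at $k$. Put $\eta_j=\eta j^{-1/4}/20$; these numbers sum to less than $\eta/2$ over the powers of two. At the first step where $r$ rises by more than $\eta_j$, we find a power of two $j$ and an integer $j'\in(j,2j]$, with $j'\le k$, such that
$$r_j<1\qquad\text{and}\qquad r_j<r_{j'}-\eta_j.\tag{15}$$

Fix $j$ and $j'$, and start a new twin at the beginning of $I_{1-j'}$. Let $H'$ be the event that its net input is non-positive somewhere in $I_1$. Then $H'\subseteq H_{1-j'}\cup\dots\cup H_1$, so $\mathsf P(H')\le(2j+1)\rho$. On the event being estimated, the new twin agrees with the actual system until the first zero in $I_1$. So $H'$ occurs, and (15) holds for the new twin.

Condition on its initial state, its attempts and slot lengths, its arrivals in $I_1$, and its *total* number of arrivals in the $j'$ blocks. These data determine $H'$. The number of arrivals in the last $j$ blocks is conditionally binomial with mean $r_{j'}\mu_j$. Apply Chernoff's bound, separately for $r_{j'}\le2$ and $r_{j'}>2$. It shows that (15) has conditional probability at most
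$$e^{-\eta_j^2\mu_j/4}\le e^{-c\sqrt{jL}}.$$
The total contribution is at most $\rho\sum_jj(2j+1)e^{-c\sqrt{jL}}=o(\rho)$. ∎

### D.3 The Service Forgone Is Large

Let $\tau$ be the first time $t\ge0$ at which $Q_2(t)=0$. Then $Z(\tau)=0$ and $\mathsf P(\tau<2N)\le2\rho$. Let $\mathcal G$ be the event of Lemma D.1, applied from time $\tau$. Define
$$V=-\min_{t\in I_1}Z(t),\qquad\Omega=\Big(-\min_{0\le t\le2N}Z(t)\Big)^+\ge V.$$
On $H_1\cap\mathcal G$, inequality (10) at a zero of $Q_2$ in $I_1$ gives $V\ge-g$. By Lemma D.2, for large $L$,
$$\mathsf P(V\ge-g,\ \mathcal L^c)\ge\rho/3.$$

Condition on the twin's initial state, its attempts and slot lengths, and its arrivals in $I_1$. Then $\alpha$ is Poisson with mean $\mu$, and $V=v_0-\alpha$ for a constant $v_0$. Put $\kappa=\lfloor L^{1/4}\rfloor$. For $a\ge(1-\eta)\mu$ and large $L$, the conditional probabilities satisfy
$$\frac{\mathsf P(\alpha=a-\kappa)}{\mathsf P(\alpha=a)}=\frac{a(a-1)\cdots(a-\kappa+1)}{\mu^\kappa}\ge(1-2\eta)^\kappa\ge e^{-3}.$$
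Hence $\mathsf P(V\ge\kappa-g)\ge e^{-3}\rho/3$, and so
$$\mathsf E\,\Omega\ge cL^{1/4}\rho.\tag{16}$$

### D.4 Completion of the Proof

Put
$$\Delta=\sum_{0\le t<2N}\big(D_1(t)-D_2(t)\big)+h(Y(0))-h(Y(2N)),$$
and define $\Delta'$ in the same way for the twin. By (5), $\mathsf E\Delta'=0$. By stationarity, $\mathsf E\Delta=2N\,\mathsf E_{\pi_S}(D_1-D_2)$.

If $\tau\ge2N$, then $\Delta=\Delta'$ and $\Omega=0$. On $\{\tau<2N\}\cap\mathcal G$, node 1 has the same departures in both systems, and (10) gives
$$\sum_{0\le t<2N}\big(D_2'(t)-D_2(t)\big)=Q_2(2N)-Z(2N)\ge\Omega-g.$$
So $\Delta-\Delta'\ge\Omega-g-C$ on this event.

In all cases, $|\Delta-\Delta'|+\Omega\le C(1+\nu)$, where $\nu$ counts the rings of nodes 1 and 2 in the $2N$ slots after $\tau$. Given the past at $\tau$, the second moment of $\nu$ is $O(L^2)$. By the Cauchy–Schwarz inequality, $\{\tau<2N\}\cap\mathcal G^c$ contributes $O(\rho)$.

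Combining these bounds with (16),
$$2N\,\mathsf E_{\pi_S}(D_1-D_2)\ge\rho\big(cL^{1/4}-2(\log L)^3-C\big)>0$$
for large $L$. Together with Appendix C, this proves Theorem 4.1. ∎

## Appendix E. Proof of Proposition 5.1

All limits are as $\epsilon\to0$, with $M$ and $p$ fixed.

**The saturated cells.** With $n$ saturated nodes, two or more are in stage 0 with stationary probability $O(\epsilon)$. If none is in stage 0, one enters it at rate $n\epsilon+o(\epsilon)$. If one is in stage 0, another node attempts at rate $(n-1)\epsilon+o(\epsilon)$. Except with probability $O(\epsilon)$, these two then collide before any third node attempts, which leaves none in stage 0. Hence $\Theta_n\to pn/(2n-1)$. This gives both displayed inequalities.

**The system with queues.** Suppose that it is stationary. Call the nodes $2,\dots,M$ *light*, and put $\lambda=\epsilon^{2/3}$. Call a node *fresh* if it is non-empty and in stage 0. Each packet makes exactly one attempt in stage 0, so node $i$ is fresh with probability $\lambda_i/p$.

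If node 1 and some light node are both in stage 0, then with probability at least $c\lambda$ they both receive packets and then collide. Node 1 leaves stage 0 at the same rate as it enters it, which is at most $\epsilon$. So
$$\mathsf P(K_1=0\text{ and some light node is in stage }0)=O(\epsilon/\lambda)=o(1).\tag{17}$$

Call a slot *exceptional* if a fresh light node collides with another light node, or with node 1 in stage 1. Collisions of a fresh light node with a node in stage 1 have probability $O(\lambda\epsilon)$. A collision of two fresh light nodes ends a period in which both are fresh, and such periods begin at rate $O(\lambda^2)$. So exceptional slots have probability $o(\epsilon)$.

Let $G$ be the number of light nodes in stage 1, plus $\mathbf 1\{K_1=0\}$, and put $x_n=\mathsf P(G=n)$. Outside exceptional slots, $G$ increases only when node 1 succeeds from stage 1. It decreases when a light node attempts from stage 1, either alone or together with only a fresh node 1. Balancing the flows between $\{G<n\}$ and $\{G\ge n\}$, and using (17), gives
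$$nx_n\le x_{n-1}+o(1)\quad(1\le n<M),\qquad(M-1)x_M\le x_{M-1}+o(1).$$
Therefore
$$\frac3{M!}=\frac{\lambda_1}p\le\mathsf P(K_1=0)\le x_M+o(1)\le\frac2{M!}+o(1),$$
which is a contradiction. ∎

## Appendix F. Proof of Proposition 5.2

Let $n$ be large. Put $r=n^2$, $a=n^3$, $m=3a$ and $\lambda=2/(5n)$. Take $p_k=1/2$ in the *slow stages* $a\le k<a+r$, take $p_m=1-1/a$, and take $p_k=1$ otherwise.

We say that an event holds *typically* if its failure probability decays faster than every power of $1/n$. The typical statements below follow from Chernoff bounds for fair coins and Poisson variables. Put $T=n^7$.

**Both nodes non-empty.** A *run* of a node starts when it succeeds while the other node has a stage in $[a,a+n]$. The owner of the run attempts in every slot, so each attempt of the other node collides. Typically the other node crosses the slow stages in $O(r)$ slots, during which the owner has $(1+o(1))r$ successes. The two then collide for $(1+o(1))a$ slots, until the owner reaches stage $a$. A run of the other node follows.

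From any pair of stages, a run starts within $10a$ slots with probability bounded below. Indeed, a success occurs unless both nodes first reach stage $m$, and from there it takes of order $a$ slots. After a success, the other node is in a slow stage or in stage $m$. In the first case the description above applies. In the second case, with probability bounded below, it keeps attempting until the successful node has reached stage $a$ and stayed silent once.

This description also gives (R). With both nodes saturated, the stages $(0,a)$ are accessible from everywhere. In the absence of arrivals, every finite queue can be emptied.

It follows that typically, for all $t\le T$ up to which both nodes stay non-empty, each node has
$$(1+o(1))\,\frac t{2n}+O(n^4)\tag{18}$$
successes in the first $t$ slots. Hence $\theta_{\{1,2\}}=(1+o(1))/(2n)>\lambda$, and $\{1\}$ is ergodic by Theorem 3.1(i).

**Only node 1 saturated.** A *restart* is a slot in which node 1 succeeds while node 2 is empty. It is a regeneration point, after which both stages are 0.

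After a restart, node 1 typically has $o(r)$ successes before node 2 receives a packet. The nodes then collide $a$ times, during which node 2 accumulates $(2/5+o(1))r$ packets. A run now starts, and by symmetry its owner is chosen by a fair coin. Typically, one of the following occurs.

- Node 2 owns the run. It empties in $O(r)$ slots, while node 1 is still in the slow stages. A restart follows within $n$ slots. The cycle lasts $(1+o(1))a$ slots and gives node 1 only $o(r)$ successes.
- Node 1 owns the run and has $(1+o(1))r$ successes. Node 2 starts the next run with $(4/5+o(1))r$ packets and empties during it. A restart follows. The cycle lasts $(2+o(1))a$ slots.

So typically, for all $t\le T$, in the $t$ slots after a restart node 1 has $(1+o(1))t/(3n)+O(n^4)$ successes and node 2 has $(1+o(1))\lambda t+O(n^4)$.

Now observe the stationary chain for $T$ slots, and let $\tau$ be the time of the first restart, capped at $T$. A slot with $Q_2=0$ is a restart with probability at least $1/2$, so typically at most $n$ such slots precede $\tau$. Apply (18) between them. Taking expectations gives
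$$\lambda T=\frac{\mathsf E\tau}{2n}+\lambda(T-\mathsf E\tau)+o(T/n),\qquad\theta_{\{1\}}T=\frac{\mathsf E\tau}{2n}+\frac{T-\mathsf E\tau}{3n}+o(T/n).$$
The first equation forces $\mathsf E\tau=o(T)$. The second then gives $\theta_{\{1\}}=(1+o(1))/(3n)<\lambda$.

By the proof of Theorem 3.1(ii), the original system is transient, and with positive probability it eventually follows $\Sigma_{\{1\}}$ forever. On that event the two throughputs are $\theta_{\{1\}}$ and $\lambda$. ∎
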